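# The Exact Worst-Case Cost of Averaging in Distributed Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a distributed Kalman filter loses when each node forms its correction without knowing the current sensors of the other nodes. The question comes from the ADMM filter of Iqbal, Kumar, and Särkkä. We show that its sub-iterations converge to the arithmetic mean of the local estimates, which in general is not the centralized estimate. Taking exact network averages and the centralized prior covariance as given, we measure the cost by the worst ratio of the actual to the centralized error covariance, over all plants and network sizes. If each of the $N$ sensors has signal-to-noise ratio at most $\ell/N$, the ADMM filter costs exactly $1/(1-\ell^2)$ for $\ell<1$. It can diverge for $\ell>1$, even with a nilpotent state matrix. We then consider all linear corrections built from $m$ successive averages with locally chosen coefficients. Such a correction can be stable on every model in this class if and only if $\ell\le\cot^2\frac{\pi}{4m+2}$. Below this threshold, we give the minimax cost in terms of a Jacobi elliptic function, together with an algorithm that attains it.

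## I. Introduction

The Kalman filter [1] weights each measurement according to the information supplied by all sensors together. In a sensor network, a node knows its own sensor, but it may not know what the other nodes are currently measuring.

Distributed Kalman filtering (DKF) treats this difficulty in several ways. Early schemes average local estimates [2], [3]. Later schemes also run consensus on information matrices, and they recover the centralized filter as the number of consensus steps grows [4]–[6]. Others solve the maximum a posteriori (MAP) problem by dual ascent [7] or by the alternating direction method of multipliers (ADMM) [8], [9]. In [9], a small-gain argument gives sufficient conditions for stability with finitely many iterations.

The filter of [8] has two attractive features. Its step sizes depend only on the graph, and its state update does not use the network's estimate of the information rate matrix. It is stated in [8] that the sub-iterations nevertheless reach the centralized estimate, and that the filter is asymptotically unbiased for every observable model. We ask what this independence from the other sensors actually costs, and how small any method can make that cost.

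The main results are listed below. Costs refer to exact averages and the centralized prior covariance, and they are worst cases over plants, dimensions, and network sizes.

- We identify the limit of the sub-iterations of [8]. Theorems 3 and 4 of that paper (arXiv version) do not hold as stated.
- When each sensor has signal-to-noise ratio (SNR) at most $\ell/N$, the filter of [8] is always stable if and only if $\ell\le1$. Its cost is then $1/(1-\ell^2)$. Neither statement improves for nilpotent plants.
- For the same class, we find the exact stability threshold and minimax cost over all linear corrections that use $m$ averages with local coefficients (Theorem 5). The threshold is $3$ for one average and grows like $16m^2/\pi^2$. For time-varying sensors, knowing the plant and all past sensors does not lower the cost.
- When the local information matrices lie between $J_0$ and $\kappa J_0$, the filter of [8] is always stable if and only if $\kappa\le3+2\sqrt2$. Rescaling its prior by one scalar makes it minimax among one-average corrections for every $\kappa$.

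The analyses in [4]–[7] and [9] give sufficient conditions or asymptotic rates. To our knowledge, the exact trade-off and the lower bounds over all such corrections are new. The iteration of [8] is reused in [10] for unweighted averaging, where it is exact. Averaging under-regularized local estimates is also known in static regression [11], where the error is not fed back.

Our tools are classical: the Lyapunov argument behind gain margins [12], the matrix Kantorovich inequality [13], Minsky–Papert symmetrization [14], and Akhiezer's polynomials on several intervals [15]. At the stability threshold, our polynomial reduces to the weighted Chebyshev polynomial used in multigrid smoothing [16].

## II. Problem Formulation

A network of $N\ge2$ nodes observes the system

$$x_{t+1}=Fx_t+w_t,\qquad y_{i,t}=H_ix_t+v_{i,t},\tag{1}$$

where $x_t\in\mathbb R^n$. The noises are white, zero-mean, Gaussian, and independent of each other and of $x_0$. Their covariances are $Q\succ0$ and $R_i\succ0$. Let $H$ stack the $H_i$, and put

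$$\bar R=\operatorname{diag}(R_1,\dots,R_N),\qquad J_i=H_i^\top R_i^{-1}H_i,\qquad J=\sum_iJ_i.$$

**Assumption 1.** $(F,H)$ is an observable pair.

**Assumption 2.** The communication graph is fixed, undirected, and connected, with Laplacian $\mathcal L$.

The centralized filter has steady-state prior and posterior covariances $P$ and $X$, where $P$ is the unique positive definite solution of

$$P=FXF^\top+Q,\qquad X=(P^{-1}+J)^{-1}.\tag{2}$$

Our objective is to compare distributed correction steps with this benchmark. We take $P$ as available at the nodes and do not count the communication needed to maintain it.

We write $\langle Z_i\rangle=\frac1N\sum_iZ_i$, denote the spectral radius by $\rho(\cdot)$, and set $1/\infty=0$.

## III. Distributed Kalman Filtering by Averaging

Suppose the nodes share a prior mean $\hat x_{t|t-1}$, and let $\nu_i=y_{i,t}-H_i\hat x_{t|t-1}$. An *$m$-pass rule* computes $m$ successive network averages:

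$$s_r=\Big\langle\Phi_{i,r}\nu_i+\sum_{j<r}\Psi_{i,r,j}s_j\Big\rangle\quad(r=1,\dots,m),\qquad \hat x_{t|t}=\hat x_{t|t-1}+s_m.\tag{3}$$

The matrices $\Phi_{i,r}$ and $\Psi_{i,r,j}$ are arbitrary functions of $(i,N,P,H_i,R_i)$. The intermediate vectors may have any dimension.

A rule determines a gain $G=[G_1,\dots,G_N]$ through $s_m=\sum_iG_i\nu_i$. Put

$$A=I-GH,\qquad W=G\bar RG^\top.$$

The rule is *stable* on a model if $\rho(FA)<1$, and it *diverges* if $\rho(FA)>1$. In the stable case, the steady-state prediction error covariance solves

$$\Sigma=F(A\Sigma A^\top+W)F^\top+Q.\tag{4}$$

The *cost* is the least $\gamma$ with $\Sigma\preceq\gamma P$, and it is $\infty$ if the rule is not stable. The *worst-case cost* on a class of models is the supremum of the cost.

We consider two classes, each containing models of every dimension and network size:

$$\begin{aligned}\mathcal S(\ell):&\quad NH_iPH_i^\top\preceq\ell R_i\ \text{ for all } i,\\ \mathcal C(\kappa):&\quad J_0\preceq J_i\preceq\kappa J_0\ \text{ for all } i\text{ and some }J_0\succeq0.\end{aligned}$$

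Here $\ell>0$ and $\kappa\ge1$ are known to the designer. The class $\mathcal S(\ell)$ allows unrelated sensors, including $H_i=0$, and implies $J\preceq\ell P^{-1}$. The class $\mathcal C(\kappa)$ allows arbitrarily precise sensors.

If the nodes may also use the current $J$, one pass is exact [4], [5]. The restriction in (3) therefore matters most when the sensors change, as they do in the experiment of [8]. Corollary 2 treats that case.

## IV. The ADMM Correction Step

We omit the time index. Let $\hat x_i$ and $P_i$ be the prior mean and covariance at node $i$, and define

$$K_i=\big(J_i+\tfrac1NP_i^{-1}\big)^{-1},\qquad u_i=\hat x_i+K_iH_i^\top R_i^{-1}(y_i-H_i\hat x_i).$$

Thus $u_i$ is the local MAP estimate for the prior covariance $NP_i$. With $K=\operatorname{diag}(K_i)$ and $\mathbb L=\mathcal L\otimes I_n$, the state update of [8, Eq. (12)] is

$$\tilde\lambda_{l+1}=\tilde\lambda_l+\alpha K^{-1}\mathbb L\xi_l,\qquad \xi_{l+1}=u-K\tilde\lambda_{l+1}-\mu\mathbb L\xi_l.\tag{5}$$

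It starts from $\xi_0=\hat x$ and $\tilde\lambda_0=0$, and it returns $\xi_L$.

**Assumption 3.** The step sizes satisfy $\alpha,\mu>0$ and $\alpha+2\mu<2/\lambda_{\max}(\mathcal L)$. The local prior covariances are positive definite and converge to $P$.

The covariance property is asserted in [8, Lemma 3 and Theorem 2]. It holds trivially when the covariance recursion of [8] starts at its equilibrium.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) As $l\to\infty$, every block of $\xi_l$ converges to $\langle u_i\rangle$. For a common prior with covariance $P$, this limit is the one-pass rule*

$$G_i=(P^{-1}+NJ_i)^{-1}H_i^\top R_i^{-1}=PH_i^\top(NH_iPH_i^\top+R_i)^{-1}.\tag{6}$$

*This is the centralized gain if and only if $J_1=\dots=J_N$.*

*(b) If (6) is stable, then for all large $L$ the prediction error covariance at each node has a limit as $t\to\infty$. This limit tends to $\Sigma$ as $L\to\infty$.*

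*(c) If (6) diverges, then for all large $L$ the total mean-square error grows exponentially in $t$. If the covariances start at equilibrium, so does the mean error, for a suitable initial bias.*

*Proof.* (a) In the variable $K\tilde\lambda_l$, the matrix $K$ disappears from (5). Since $1_N^\top\mathcal L=0$, the blocks of $\xi_l$ have mean $\langle u_i\rangle$ for all $l\ge1$. For $l\ge1$, we also have

$$\xi_{l+1}=\xi_l-(\alpha+\mu)\mathbb L\xi_l+\mu\mathbb L\xi_{l-1}.$$

An eigenvalue $\lambda>0$ of $\mathcal L$ gives the characteristic polynomial $z^2-(1-(\alpha+\mu)\lambda)z-\mu\lambda$. It is negative at $0$ and positive at $\pm1$, so both roots lie in $(-1,1)$. Hence

$$\xi_L=(U_L\otimes I)u+(V_L\otimes I)\hat x,\tag{7}$$

where $U_L1_N=1_N$, $V_L1_N=0$, $U_L\to1_N1_N^\top/N$, and $V_L\to0$. This proves convergence and gives (6).

If all $J_i$ are equal, (6) is the centralized gain. Conversely, equality of the gains gives $\langle C_i^{-1}\rangle=C^{-1}$, where $C_i=P^{-1}+NJ_i$ and $C=\langle C_i\rangle$. The identity

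$$C\big(\langle C_i^{-1}\rangle-C^{-1}\big)C=\big\langle(C_i-C)C_i^{-1}(C_i-C)\big\rangle$$

then forces $C_i=C$ for all $i$.

(b) By (7), the stacked prediction errors satisfy

$$e_{t+1}=\mathcal A_{L,t}e_t+\mathcal B_{L,t}v_t+1_N\otimes w_t.$$

The coefficients converge as $t\to\infty$ for each $L$, and jointly as $L,t\to\infty$. The joint limit of $\mathcal A_{L,t}$ is

$$\mathcal A=\big(\tfrac1N1_N1_N^\top\otimes F\big)\operatorname{diag}(I-NG_iH_i).$$

Its range lies in the consensus subspace, where it acts as $FA$. Thus $\rho(\mathcal A)=\rho(FA)$. Schur stability is an open condition, and the solution of a stable Lyapunov equation is continuous in its data. The limiting solution is $1_N1_N^\top\otimes\Sigma$, which proves (b).

(c) Choose $r\in(1,\rho(\mathcal A))$ that is not the modulus of an eigenvalue. Lyapunov equations on the two spectral subspaces separated by $|z|=r$ give a symmetric $Z$ with $\mathcal A^\top Z\mathcal A\succ r^2Z$. This $Z$ is positive definite on the outer subspace, which contains a nonzero vector $1_N\otimes x$ with $x$ in the range of $F$.

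The strict inequality persists for $\mathcal A_{L,t}$ when $L$ and $t$ are large. A trajectory started at $1_N\otimes x$ at such a time grows at least like $r^t$. Since $Q\succ0$, the process noise excites this trajectory. With constant covariances, it is also the mean error caused by a common initial bias. ∎

The discrepancy with [8] has two sources. The passage from (10) to (12) in that paper commutes $K^{-1}$ with $\sqrt{\mathbb L}$. The proof of its Theorem 3 then controls only the part of the error orthogonal to the consensus subspace.

We call (6) the *ADMM rule*.

## V. Stability Analysis

We first reduce the worst case over plants to one matrix inequality. *Padding* means appending unmeasured states, that is, replacing $P$, $H$, and $G$ by $\operatorname{diag}(P,I)$, $[H\ \,0]$, and $[G^\top\ 0]^\top$. Padding preserves both model classes and the formula (6).

**Theorem 2.** *Fix $P\succ0$, the sensors, a gain $G$, and $\gamma\in[1,\infty]$. Consider the test*

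$$APA^\top+\gamma^{-1}W\preceq X.\tag{8}$$

*(a) If (8) holds, then $G$ is stable with cost at most $\gamma$ for every $F$ and $Q\succ0$ satisfying (2).*

*(b) If (8) fails and $J\succ0$, there is such a plant, necessarily observable, on which $G$ is not stable or has cost greater than $\gamma$. If (8) fails for $\gamma=\infty$, the plant can be chosen so that $G$ diverges.*

*(c) If also $GH\ne0$, then (b) holds, after padding, with an observable plant whose state matrix is nilpotent.*

*Proof.* (a) We have $FAPA^\top F^\top\preceq P-Q$, so $\rho(FA)<1$. For finite $\gamma$, the right side of (4) maps $\gamma P$ to a matrix bounded by $\gamma(P-Q)+Q\preceq\gamma P$. Iterating gives $\Sigma\preceq\gamma P$.

For (b) and (c), choose $b$ with $b^\top Xb=1$ on which (8) fails. Choose $a$ with $a^\top P^{-1}a=1$ that maximizes $b^\top Aa$, and set

$$\sigma=b^\top Aa=(b^\top APA^\top b)^{1/2},\qquad\tau=b^\top a,\qquad q=b^\top Wb.$$

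Then $\sigma^2+q/\gamma>1$.

*A family of plants.* Call a real rational function $\phi(\zeta)$ *admissible* if $\phi(0)=0$ and $|\phi|<1$ on the closed unit disc. The strict bounded real lemma [17] says that a stable transfer function of norm less than one has a minimal realization whose system matrix has norm less than one. Thus

$$\phi(\zeta)/\zeta=U_{11}+\zeta U_{12}(I-\zeta U_{22})^{-1}U_{21},\qquad\|U\|<1.$$

Pad by the size of $U_{22}$, mark the padded matrices with hats, and put

$$\hat F=\operatorname{diag}(a,I)\,U\operatorname{diag}(b^\top,I),\qquad\hat Q=\hat P-\hat F\hat X\hat F^\top.$$

Since $aa^\top\preceq P$, we have $\hat Q\succeq(1-\|U\|^2)\hat P\succ0$. Since $H$ has full column rank, an unobservable eigenvector of $\hat F$ would give one of $(U_{22},U_{12})$. Minimality excludes this, so Assumption 1 holds.

Schur complements give

$$\begin{aligned}\det(I-\zeta\hat F)&=\det(I-\zeta U_{22})\,(1-\tau\phi(\zeta)),\\ \det(I-\zeta\hat F\hat A)&=\det(I-\zeta U_{22})\,(1-\sigma\phi(\zeta)).\end{aligned}\tag{9}$$

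With $\zeta$ as the unit delay, the transfer function from $-b^\top Gv_t$ to the first $n$ error coordinates is $a\phi/(1-\sigma\phi)$. Hence a cost of at most $\gamma<\infty$ implies

$$q\,\|\phi/(1-\sigma\phi)\|_{H^2}^2\le\gamma.\tag{10}$$

*Passing to a limit.* Suppose admissible functions $\phi_j$ converge locally uniformly in the open disc to an inner function $\phi_0$. If $\sigma>1$, suppose also that $\phi_0$ takes the value $1/\sigma$. We claim that some $\phi_j$ gives the required plant.

If $\sigma>1$, Hurwitz's theorem shows that $1-\sigma\phi_j$ has a zero in the open disc for large $j$. By (9), the gain then diverges.

If $\sigma\le1$, then $\gamma<\infty$ and $q>0$. Assume that (10) holds for every $j$. By Fatou's lemma, $f=\phi_0/(1-\sigma\phi_0)$ satisfies $q\|f\|_{H^2}^2\le\gamma$. Since $f=\phi_0(1+\sigma f)$ and $f(0)=0$, we have $\|f\|_{H^2}^2=1+\sigma^2\|f\|_{H^2}^2$. Therefore $q\le\gamma(1-\sigma^2)$, a contradiction.

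Taking $\phi_j(\zeta)=(1-1/j)\zeta$ requires no padding and proves (b).

*Nilpotent plants.* If $\sigma>1$, we may perturb $a$ and $b$, keeping their normalizations and $\sigma=b^\top Aa>1$, so that $\sigma\ne\tau$. This is possible because $\tau-\sigma=b^\top GHa$.

If $\tau=0$, the plants used for (b) are already nilpotent. If $0<|\tau|\le1$, take $\phi_0(\zeta)=\zeta$. If $|\tau|>1$, take

$$E(\zeta)=\tau^{-1}|\tau|^{-2\zeta/(1-\zeta)},\qquad\phi_0=\frac{\tau^{-1}-E}{1-\tau^{-1}E}.$$

The function $E$ is inner and maps the disc onto the punctured disc. Thus $\phi_0$ is inner, vanishes at $0$, and takes every value in the disc except $1/\tau$.

In both cases with $\tau\ne0$, the function $1-\tau\phi_0$ has no zero in the open disc. For $r<1$, let $\Pi$ be a Taylor polynomial of $1/(1-\tau\phi_0(r\zeta))$, and put $\phi=(1-1/\Pi)/\tau$. As the order grows, $\phi(\zeta)$ tends to $\phi_0(r\zeta)$ uniformly on the closed disc, so it is eventually admissible. Letting $r\to1$ gives a sequence $\phi_j\to\phi_0$.

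For each such $\phi$, the reduced denominator is $\Pi$, and $\Pi(0)=1$. Minimality gives $\det(I-\zeta U_{22})=\Pi$. By (9), $\det(I-\zeta\hat F)=1$, so $\hat F$ is nilpotent. ∎

Next, we apply the test to the ADMM rule.

**Theorem 3.** *The ADMM rule is stable on all of $\mathcal S(\ell)$ if $\ell\le1$, with worst-case cost $1/(1-\ell^2)$, read as $\infty$ at $\ell=1$. If $\ell>1$, it diverges on some model in $\mathcal S(\ell)$. Both statements remain true when $F$ is required to be nilpotent.*

*Proof.* Change coordinates so that $P=I$ and $\bar R=I$. Define

$$S=I+HH^\top,\qquad D=I+N\operatorname{diag}(H_iH_i^\top).$$

The centralized gain is $H^\top S^{-1}$, while $G=H^\top D^{-1}$. Completing the square gives

$$AA^\top+W-X=(G-H^\top S^{-1})S(G-H^\top S^{-1})^\top=G(D-S)S^{-1}(D-S)G^\top.\tag{11}$$

By Cauchy–Schwarz, $HH^\top\preceq N\operatorname{diag}(H_iH_i^\top)\preceq\ell I$. Thus $0\preceq D-S\preceq\ell I$, and (11) is at most $\ell^2W$. For $\ell\le1$, this is (8) with $\gamma^{-1}=1-\ell^2$.

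For sharpness, take $n=1$, $H_1^2=\ell/N$, and $H_i=0$ for $i>1$. By (11), the test holds exactly when

$$1-\gamma^{-1}\ge\frac{\ell^2(1-1/N)^2}{1+\ell/N}.$$

The right side tends to $\ell^2$ as $N\to\infty$. Theorem 2(c) completes the proof. ∎

The same test covers networks in which some node misses part of what the others observe.

**Corollary 1.** *Fix any sensors with $J\succ0$ and some $J_i$ singular. After padding, there is an observable nilpotent plant on which the ADMM rule diverges.*

*Proof.* For $P=pI$, we have $A=\langle(I+pNJ_i)^{-1}\rangle$. A unit vector $z$ in the kernel of the singular $J_i$ satisfies $z^\top Az\ge1/N$. Hence $z^\top APA^\top z\ge p/N^2$, whereas $X\preceq J^{-1}$. For large $p$, (8) fails with $\gamma=\infty$, and Theorem 2(c) applies. ∎

Next, we consider precise but comparable sensors. For $\beta>0$, the *$\beta$-rule* is (6) with $P$ replaced by $\beta P$. It is implemented by (5) with $K_i=(J_i+(\beta NP_i)^{-1})^{-1}$. The messages, step sizes, and covariance recursion are unchanged.

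**Theorem 4.** *Let $c=(1+\kappa)^2/(4\kappa)$.*

*(a) If $\beta\ge c/2$, the $\beta$-rule is stable on all of $\mathcal C(\kappa)$, with worst-case cost $\beta^2/(2\beta-c)$, read as $\infty$ at $\beta=c/2$. If $\beta<c/2$, it diverges on some model in this class.*

*(b) No one-pass rule has worst-case cost below $c$ on $\mathcal C(\kappa)$.*

*In particular, the ADMM rule is stable on all of $\mathcal C(\kappa)$ exactly when $\kappa\le3+2\sqrt2$, and it then costs $1/(2-c)$. The choice $\beta=c$ is minimax for every $\kappa$.*

*Proof.* (a) Put $B_i=NJ_i$ and $\theta=\beta/c$. We use the Kantorovich inequality [13] in the form

$$\langle z_i^\top B_iz_i\rangle\ge c^{-1}\bar z^\top J\bar z,\qquad\bar z=\langle z_i\rangle.\tag{12}$$

To verify it, remove the common kernel and change basis so that $I\preceq B_i\preceq\kappa I$. Then

$$\kappa\langle B_i^{-1}\rangle\preceq(1+\kappa)I-J\preceq\kappa cJ^{-1}.$$

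Now average $z_i^\top B_iz_i\ge2y^\top z_i-y^\top B_i^{-1}y$ with $y=J\bar z/c$.

Take coordinates with $P=I$, and let $A_i=(I+\beta B_i)^{-1}$. Then

$$A=\langle A_i\rangle,\qquad W=\beta\langle A_i-A_i^2\rangle\preceq\beta(A-A^2).$$

For any $x$, the vectors $z_i=A_iA^{-1}x$ have mean $x$. By (12),

$$x^\top A^{-1}x=\big\langle\|z_i\|^2+\beta z_i^\top B_iz_i\big\rangle\ge\|x\|^2+\theta x^\top Jx.$$

Thus $M=A^{-1}-I\succeq\theta J$, and $X\succeq(I+M/\theta)^{-1}$. The test (8) therefore holds if

$$(1+\beta g/\gamma)(1+g/\theta)\le(1+g)^2$$

for every eigenvalue $g$ of $M$. For $\gamma=\beta^2/(2\beta-c)$, we have $\beta/\gamma+1/\theta=2$, so this is the arithmetic–geometric mean inequality.

For sharpness, take $N=n=2$, $s=(\kappa-1)/(\kappa+1)$, and

$$B_{1,2}=\begin{bmatrix}1&\pm s\\\pm s&1\end{bmatrix},\qquad P^{-1}=\operatorname{diag}(\omega,\epsilon).$$

Then $J=I$ and $1-s^2=1/c$. With $Y_i=(P^{-1}+\beta B_i)^{-1}$, we have

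$$APA^\top=\langle Y_i\rangle P^{-1}\langle Y_i\rangle,\qquad W=\beta^2\langle Y_iB_iY_i\rangle.$$

As $\epsilon\to0$, the first column of $Y_{1,2}$ tends to $(1,\mp s)^\top/(\omega+\theta)$. The $(1,1)$ entry of (8) becomes

$$(\omega+\beta\theta/\gamma)(\omega+1)\le(\omega+\theta)^2.$$

Letting $\omega\to\infty$ forces $\gamma^{-1}\le(2\beta-c)/\beta^2$. Theorem 2(b) gives the remaining claims in (a).

(b) Suppose a one-pass rule has finite worst-case cost $\gamma$. Take $N=2$, $n=1$, $P=H_i=1$, and $R_i\in\{\epsilon,\epsilon/\kappa\}$. By Theorem 2(b), all four assignments satisfy

$$(1-G_1-G_2)^2+\gamma^{-1}(G_1^2R_1+G_2^2R_2)\le1/J.$$

Hence the gains are bounded, and $G_1+G_2\to1$ in each assignment as $\epsilon\to0$. Since $G_i$ depends only on $R_i$, it has, along a subsequence, a limit $g_i$ common to all four assignments. These limits satisfy $g_1+g_2=1$.

Adding the inequalities for the two assignments with $R_1\ne R_2$ gives

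$$2\gamma\ge(g_1^2+g_2^2)(1+\kappa)^2/\kappa\ge2c.\qquad∎$$

## VI. Optimal Correction with $m$ Passes

We now minimize the worst-case cost on $\mathcal S(\ell)$ over all rules (3). Define

$$\ell_m=\cot^2\frac{\pi}{4m+2}.$$

Let $\operatorname{sn}(\cdot,k)$ be the Jacobi elliptic function of modulus $k$, with quarter periods $\mathbf K$ and $\mathbf K'$. For $\ell<\ell_m$, set

$$\Gamma_m(\ell)=\frac{1+\ell-k^2}{k^2\ell},\qquad\text{where}\quad\operatorname{sn}\Big(\frac{\mathbf K}{2m+1},k\Big)=\frac1{\sqrt{1+\ell}}.\tag{13}$$

The proof of Lemma 1 shows that $k\in(0,1)$ exists and is unique. For $\ell\ge\ell_m$, set $\Gamma_m(\ell)=\infty$.

For a real polynomial $p$, define

$$D_\gamma(p,g)=(1+g)\big[(1-gp(g))^2+\gamma^{-1}gp(g)^2\big].$$

Call $\gamma\in[1,\infty]$ *feasible* if some $p$ of degree less than $m$ satisfies $D_\gamma(p,g)\le1$ for all $g\in[0,\ell]$.

**Lemma 1.** *The value $\gamma$ is feasible if and only if $\ell\le\ell_m$ and $\gamma\ge\Gamma_m(\ell)$.*

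*Proof.* Feasibility is preserved when $\gamma$ increases, and $\Gamma_m(\ell)>1$. It therefore suffices to consider $\gamma>1$. Put $\eta=\sqrt{1-1/\gamma}\in(0,1]$ and $\Lambda=\sqrt{1+\ell}$.

*Reduction to odd polynomials.* The formula

$$Z(x)=\frac x\eta\Big(1-(x^2-\eta^2)\,p(x^2-1)\Big)\tag{14}$$

is a bijection from polynomials of degree less than $m$ to odd polynomials of degree at most $2m+1$ with $Z(\eta)=1$. For $g=x^2-1$, expansion gives

$$\begin{aligned}D_\gamma(p,g)-1&=g\big[(1-x^2p)^2-\eta^2x^2p^2\big],\\ \eta^2(Z^2-1)&=(x^2-\eta^2)\big[(1-x^2p)^2-\eta^2x^2p^2\big].\end{aligned}\tag{15}$$

Thus $\gamma$ is feasible exactly when such a $Z$ satisfies $|Z|\le1$ on $[1,\Lambda]$.

*An obstruction.* Suppose an odd polynomial $T$ of degree $2m+1$ takes the values $\pm1$ alternately at $m+1$ points of $[1,\Lambda]$, and $|T(\eta)|<1$. Then no such $Z$ exists. Indeed, $T-T(\eta)Z$ would have strictly alternating signs at those points, and hence $m$ zeros between them. It would also vanish at $\eta\le1$. A nonzero odd polynomial of degree at most $2m+1$ cannot have $m+1$ positive zeros.

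*The case $\ell\ge\ell_m$.* Take $T(x)=\sin\big((2m+1)\arcsin(x/\Lambda)\big)$. It alternates at

$$x_j=\Lambda\sin\frac{(2j+1)\pi}{4m+2},\qquad j=0,\dots,m,$$

and $|T|<1$ on $(0,x_0)$. If $\ell>\ell_m$, then $x_0>1$, and no $\gamma$ is feasible. If $\ell=\ell_m$, then $x_0=1$. Every $\eta<1$ is excluded, while $Z=T$ works for $\eta=1$.

*The case $\ell<\ell_m$.* The continuous function $k\mapsto\operatorname{sn}(\mathbf K/(2m+1),k)$ equals $\sin\frac{\pi}{4m+2}<1/\Lambda$ at $k=0$. It tends to $1$ as $k\to1$. Choose a solution $k$ of (13), and put

$$\eta_*^2=\frac{\Lambda^2(1-k^2)}{\Lambda^2-k^2}\in(0,1),\qquad\mathcal E=[-\Lambda,-1]\cup[-\eta_*,\eta_*]\cup[1,\Lambda].$$

We compute the equilibrium measure $\omega_{\mathcal E}$, which is harmonic measure at infinity. The function $\operatorname{sn}^2$ maps the rectangle with corners $0$, $\mathbf K$, $\mathbf K+\mathrm i\mathbf K'$, $\mathrm i\mathbf K'$ conformally onto the upper half-plane. The corners go to $0$, $1$, $1/k^2$, $\infty$ [18]. Therefore

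$$u\mapsto\frac{\Lambda^2(1-\operatorname{sn}^2u)}{1-\Lambda^2\operatorname{sn}^2u}$$

also maps the rectangle onto the upper half-plane. It sends the corners to $\Lambda^2$, $0$, $\eta_*^2$, $1$, and it sends $\mathbf K/(2m+1)$ to $\infty$.

Transfer the function $\operatorname{Re}u/\mathbf K$ to the half-plane. Its normal derivative vanishes on the images of the horizontal sides. Even reflection therefore gives a harmonic function $h$ on the Riemann sphere minus $[0,\eta_*^2]\cup[1,\Lambda^2]$. Its boundary values are $1$ on the first interval and $0$ on the second.

Evaluating $h(x^2)$ at infinity gives

$$\omega_{\mathcal E}([-\eta_*,\eta_*])=\frac1{2m+1}.$$

By symmetry, each outer interval has measure $m/(2m+1)$.

We use the following known fact [19, Sec. 2]. If every component of a finite union of intervals $\mathcal E$ has equilibrium measure in $\frac1d\mathbb Z$, then $\cos\big(d\pi\,\omega_{\mathcal E}([x,\infty))\big)$ agrees on $\mathcal E$ with a real polynomial of degree $d$.

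Let $T$ be $(-1)^m$ times this polynomial, with $d=2m+1$. It is odd and bounded by one on $\mathcal E$, and it alternates at $m+1$ points of $[1,\Lambda]$. It also satisfies $T(\eta_*)=1$ and $|T|<1$ on $(0,\eta_*)$. Thus $Z=T$ works for $\eta=\eta_*$, and the obstruction excludes every smaller $\eta$.

Finally, $1/(1-\eta_*^2)$ is the expression in (13). Since $\eta_*$ is strictly decreasing in $k$, its characterization as the least feasible $\eta$ also proves that $k$ is unique. ∎

Next, we show that arbitrary local coefficients cannot beat a polynomial.

**Lemma 2.** *Suppose $\gamma$ is not feasible. Then there are $N\ge2$ and $\delta>0$ with the following property. Take $n=1$, $P=R_i=1$, and $H_i=\epsilon_i\sqrt{\ell/N}$. For every $m$-pass rule, some nonzero $\epsilon\in\{0,1\}^N$ satisfies*

$$A^2+\gamma^{-1}W\ge(1+\delta)X.$$

*Proof.* For $N=2m,4m,8m,\dots$, consider the set of polynomials $p$ of degree less than $m$ with $D_\gamma(p,j\ell/N)\le1$ for $j=1,\dots,N$. These sets are compact and nested. A common element would make $\gamma$ feasible, so one of them is empty. Fix that $N$. The function $\max_jD_\gamma(p,j\ell/N)$ is continuous and coercive in $p$, so its minimum is $1+\delta$ for some $\delta>0$.

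Now fix a rule. The number $f(\epsilon)=GH$ is the output $s_m$ of (3) for the inputs $\nu_i=H_i$. Every coefficient and input at node $i$ is a function of the single bit $\epsilon_i$, and every such function is affine. By induction on the passes, $f$ is a polynomial of degree at most $m$, and $f(0)=0$.

We symmetrize as in [14]. Over strings of weight $j$, a multilinear monomial of degree $d$ has mean $\binom jd/\binom Nd$. Hence the mean of $f$ has the form $gp(g)$, where $g=j\ell/N$ and $\deg p<m$.

On strings of weight $j\ge1$, we have $A=1-f$ and $X=1/(1+g)$. Cauchy–Schwarz gives $W\ge f^2/g$. By Jensen's inequality, the mean of $(A^2+\gamma^{-1}W)/X$ over these strings is at least $D_\gamma(p,g)$. For some $j$, this is at least $1+\delta$. ∎

For $\ell\le\ell_m$, let $p(g)=\sum_{j<m}p_jg^j$ be the polynomial given by (14) with $Z=T$ and $\gamma=\Gamma_m(\ell)$. Algorithm 1 evaluates it by Horner's scheme, using only vectors in $\mathbb R^n$.

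> **Algorithm 1.** Optimal $m$-pass correction
>
> 1. Set $s_0=0$ and $\nu_i=y_{i,t}-H_i\hat x_{t|t-1}$.
> 2. For $r=1,\dots,m$, compute $s_r=\big\langle NPH_i^\top R_i^{-1}(p_{m-r}\nu_i+H_is_{r-1})\big\rangle$.
> 3. Return $\hat x_{t|t}=\hat x_{t|t-1}+s_m$.

**Theorem 5.** *Let $m\ge1$ and $\ell>0$. An $m$-pass rule that is stable on all of $\mathcal S(\ell)$ exists if and only if*

$$\ell\le\cot^2\frac{\pi}{4m+2}.$$

*The least worst-case cost of an $m$-pass rule on $\mathcal S(\ell)$ is $\Gamma_m(\ell)$. For $\ell\le\ell_m$, Algorithm 1 is stable on the whole class and attains this cost.*

*Proof.* Algorithm 1 has gain $G=p(PJ)PH^\top\bar R^{-1}$. In coordinates with $P=I$,

$$A=I-Jp(J),\qquad W=Jp(J)^2,\qquad X=(I+J)^{-1}.$$

The eigenvalues of $J$ lie in $[0,\ell]$, so Lemma 1 gives (8) with $\gamma=\Gamma_m(\ell)$. Theorem 2(a) proves stability and the upper bound.

Conversely, let $\gamma$ be infeasible. By Lemma 2, every rule fails (8) for some sensors that satisfy the SNR bound and have $J>0$. By Theorem 2(b), the rule is unstable or has cost greater than $\gamma$ on a model in $\mathcal S(\ell)$. By Lemma 1, this applies to every $\gamma<\Gamma_m(\ell)$, and to $\gamma=\infty$ when $\ell>\ell_m$. ∎

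Thus about $\frac\pi4\sqrt\ell$ passes are necessary and sufficient for stability when $\ell$ is large.

For $m=1$, the polynomial $p$ is a constant, and (15) requires $|x-1/(px)|\le\eta$ on $[1,\Lambda]$. The optimum is $p=1/\Lambda$ with $\eta=\Lambda-1$. Hence

$$G_i=\frac{PH_i^\top R_i^{-1}}{\sqrt{1+\ell}},\qquad\Gamma_1(\ell)=\frac1{1-(\sqrt{1+\ell}-1)^2}\quad(\ell<3).\tag{16}$$

Finally, we allow the model to vary with time. Let $P_t$ be the centralized prior covariance, which depends only on the model before time $t$. Let $\Sigma_t$ be the actual prediction error covariance, with $\Sigma_0=P_0\succ0$.

**Corollary 2.** *Consider time-varying models with $NH_{i,t}P_tH_{i,t}^\top\preceq\ell R_{i,t}$ for all $i$ and $t$.*

*(a) If $\ell<\ell_m$, Algorithm 1 with $P=P_t$ gives $\Sigma_t\preceq\Gamma_m(\ell)P_t$ for all $t$.*

*(b) Let $1\le\gamma<\Gamma_m(\ell)$, and allow the coefficients in (3) to depend also on $t$, the plant, and all past sensors of all nodes. There are a fixed scalar plant and a network size such that every rule has $\Sigma_t>\gamma P_t$ for all large $t$, for some deterministic sensor sequence.*

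*Proof.* Part (a) follows by applying (8) at each step.

For (b), take $N$ and $\delta$ from Lemma 2. Set $F^2=2(1+\ell)$, $Q=R_{i,t}=1$, and $H_{i,t}=\epsilon_{i,t}\sqrt{\ell/(NP_t)}$. Then $P_{t+1}=F^2X_t+1\ge2P_t$.

Given the past sensors, the rule at time $t$ has the form (3). After rescaling the state, Lemma 2 supplies $\epsilon_t$ with

$$A_t^2P_t+\gamma^{-1}W_t\ge(1+\delta)X_t.$$

Therefore $r_t=\Sigma_t/P_t$ satisfies

$$r_{t+1}\ge(1+\delta)(1-1/P_{t+1})\min\{r_t,\gamma\}.$$

Since $P_t\to\infty$, we have $r_t>\gamma$ for all large $t$. ∎

## VII. Numerical Results

The values in this section are evaluated from the formulas above.

*Divergence on a nilpotent plant.* Take $N=2$ and

$$F=\begin{bmatrix}0&10\\0&0\end{bmatrix},\qquad Q=\operatorname{diag}\big(\tfrac3{203},1\big),\qquad H_1=[0\ \ 1],\qquad H_2=[1\ \ 1],$$

with $R_1=0.01$ and $R_2=1$. For $P=I$, we have $X_{22}=2/203$, so (2) holds. The gain (6) gives $A_{21}=-1/5$, and $FA$ has the eigenvalue $-2$. By Theorem 1(c), the filter of [8] diverges for every sufficiently large $L$, although $F^2=0$.

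*Worst-case costs with one pass.* The table compares Theorem 3 with (16).

| $\ell$ | ADMM rule | Optimal rule |
|---|---|---|
| 0.5 | 1.333 | 1.053 |
| 0.9 | 5.263 | 1.167 |
| 2 | can diverge | 2.155 |

*Additional passes.* The thresholds for $m=1,2,3,4$ are $3$, $9.47$, $19.20$, and $32.16$. At $\ell=3$, every one-pass rule has infinite worst-case cost, while $\Gamma_2(3)\approx1.10$.

*Comparable sensors.* For $\kappa=5$, the ADMM rule has worst-case cost $5$. Choosing $\beta=1.8$ lowers it to $1.8$ with the same communication.

## VIII. Conclusion

We showed that the ADMM correction of [8] averages local MAP estimates, and we found its exact worst-case cost for weak sensors and for comparable sensors. For comparable sensors, rescaling the prior makes it optimal among one-pass rules. Under the SNR bound, linear rules with $m$ exact averages and local coefficients can guarantee stability exactly up to $\ell=\cot^2\frac{\pi}{4m+2}$, and their minimax cost is (13). The corresponding trade-off for a fixed number of sub-iterations on a given graph remains open.
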